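# The minimal number of controls for conservative transport on infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scalar boundary controls are needed for the approximate controllability, in free time, of a conservative transport flow on a finite or countable directed graph. The flow obeys Kirchhoff's law with fixed positive weights and without vertex delays. Out-degrees are finite and nonzero, velocities are bounded above and away from zero, and the input matrix may be any complex matrix with summable columns. The answer is the larger of two numbers read from the graph: its branching number, and the total number of its traps and outlets at infinity. There is one exception. On an explicit class of infinite graphs, one more control is needed if and only if all travel times are integer multiples of a single number. For instance, the two-sided line with unit travel times needs two controls, whereas one suffices once a single travel time is made irrational.

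*Keywords:* network systems, infinite metric graphs, boundary control, minimal number of inputs, Tauberian theorems.

## 1. Introduction

We study the controlled flow

$$
\mathsf{(tn)}\quad
\begin{cases}
\partial_t z_j(t,x)=\partial_x\big(c_j(x)z_j(t,x)\big), & x\in(0,1),\ t\ge0,\\
z_j(0,x)=0, & x\in(0,1),\\
(c_jz_j)(t,1)=w_j\displaystyle\sum_{k\to j}(c_kz_k)(t,0)+\sum_{l=1}^N K_{jl}u_l(t), & t\ge 0,
\end{cases}
$$

where $j$ runs through the edges of a finite or countable directed graph $\mathsf G$. Material crosses the edge $j$ from $x=1$ to $x=0$ with velocity $c_j$, in time $\tau_j=\int_0^1dx/c_j(x)$. The first sum collects the flux arriving at the tail of $j$, and the fraction $w_j$ of it is sent into $j$. The controls $u_1,\dots,u_N$ act through an input matrix $K:\mathbb C^N\to\ell^1$.

Semigroups for network flows were introduced in [13] for finite graphs and in [7] for infinite ones. On finite graphs, controllability has been described by Kalman-type conditions [9, 10] and, for arbitrary travel times, by the Hautus-type test of Chitour, Fueyo, Mazanti and Sigalotti [5], who also found topological obstructions. El Gantouh, Hadd and Rhandi [8] posed the problem of controlling an *infinite* network by *finitely many* inputs in $L^p([0,1],\ell^1)$. The system $\mathsf{(tn)}$ is the conservative, undelayed case of their model, with the edge-indexed input matrix of their abstract formulation.

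Those criteria concern a given matrix $K$. We ask which networks admit a successful $K$ at all, and how many columns it must have. Under the assumptions (A1)–(A3) of Section 3, we prove that the least number of columns is

$$
N_{\min}=\max\{\beta,\ \kappa+\theta\},
$$

with one exception. Here $\beta$ counts sources and branchings, $\kappa$ counts outlets at infinity, and $\theta$ counts traps (see Subsection 1.1). The exception occurs precisely when $\theta=0$, $\beta\le\kappa<\infty$, the graph contains a path coming from infinity, and all $\tau_j$ lie in one lattice $a\mathbb Z$. In that case $N_{\min}=\kappa+1$.

The weights and velocities are given, and only $K$ is chosen. This distinguishes the problem from the input counts of structural controllability [14], where the weights are free. The bound $\max\{\beta,\kappa+\theta\}$ is what a Hautus test suggests. The additional control, and its dependence on the arithmetic of the travel times, occur only on infinite graphs.

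The closest results on infinite graphs that we know belong to operator theory. Gehér [11] studied cyclicity of weighted shifts on directed trees in $\ell^2$, where the branching number appears as a corank. It is a classical consequence of Wiener's lemma that the bilateral shift on $\ell^1(\mathbb Z)$ is not cyclic, and Proposition 4.2 extends that argument to networks. On the line, our problem concerns completeness of one-sided translates in $L^1(\mathbb R)$, a subject going back to Nyman [15]. Category arguments and transforms that are very small on intervals are established tools for such problems; see [1]. A gap between one and two generators also occurs for discrete sets of translates [3]. Our contribution is the exact count for all the networks above. Its main step removes the additional control whenever the travel times do not lie in a lattice.

The paper is organized as follows. Section 2 recalls some harmonic analysis. Section 3 derives the adjoint system and reduces it to matrices attached to a finite part of the graph. Section 4 proves the lower bounds, constructs input matrices (Theorem 4.1), and establishes the formula (Theorem 4.2). Section 5 applies it to confluent networks and discusses the Kalman condition and vertex delays. Two auxiliary lemmas are proved in the Appendix.

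### 1.1. Notation and terminology

Scalars are complex, $\mathbb R_+=[0,\infty)$, and $\top$ denotes transposition without conjugation. The graph $\mathsf G=(\mathsf V,\mathsf E)$ is nonempty and at most countable. It may be disconnected and may have loops, multiple edges and infinite in-degrees. We write $\ell^1=\ell^1(\mathsf E)$.

An edge $j$ has tail $j^-$ and head $j^+$. We write $k\to j$, and call $j$ a *successor* of $k$, if $k^+=j^-$. The set of edges leaving $v$ is $\operatorname{out}(v)$. For a family $h=(h_j)$ of numbers, functions or measures, put

$$
h[v]:=\sum_{j\in\operatorname{out}(v)}w_jh_j .
$$

A *source* is a vertex without incoming edges. A vertex is *simple* if it is not a source and has exactly one outgoing edge. The *branching number* is

$$
\beta:=\#\{\text{sources}\}+\sum_{v\in\mathsf V}\big(\#\operatorname{out}(v)-1\big).
$$

A *trap* is a minimal nonempty finite set of edges that is closed under taking successors. The number of traps is $\theta$.

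A *forward ray* is a sequence $j_0\to j_1\to\cdots$ of distinct edges, and a *backward ray* is a sequence $\cdots\to j_1\to j_0$ of distinct edges. Two forward rays define the same *outlet* if they coincide after finite initial segments are deleted. The number of outlets is $\kappa$. Each of $\beta,\theta,\kappa$ may be infinite.

We call $\mathsf G$ *critical* if $\theta=0$, $\beta\le\kappa<\infty$, and $\mathsf G$ contains a backward ray. The travel times are *arithmetic* if they all belong to $a\mathbb Z$ for some $a>0$.

## 2. A short background on Tauberian theorems

For a finite complex measure $\mu$ on $\mathbb R$ and a bounded continuous function $f$, set

$$
(\mu\cdot f)(t):=\int f(t+s)\,d\mu(s),\qquad \hat\mu(\lambda):=\int e^{\lambda s}\,d\mu(s),
$$

the latter where the integral converges. Integrable functions are regarded as measures. We have $(\mu*\mu')\cdot f=\mu\cdot(\mu'\cdot f)$. Measures carried by $\mathbb R_+$ act in the same way on functions defined only on $\mathbb R_+$.

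Let $\operatorname{sp}(f)$ be the support of the distributional Fourier transform of $f$, normalized by $\operatorname{sp}(e^{i\omega t})=\{\omega\}$. It is empty only if $f=0$.

**Theorem 2.1.** *Let $f$ be bounded and continuous on $\mathbb R$, and let $\mu$ be a finite measure.*

1. *$\operatorname{sp}(\mu\cdot f)$ is contained in $\operatorname{sp}(f)$ and in the support of $\omega\mapsto\hat\mu(i\omega)$.*
2. *If $\mu\cdot f=0$ on $\mathbb R$, then $\hat\mu(i\omega)=0$ for all $\omega\in\operatorname{sp}(f)$.*
3. *If $f=0$ on $\mathbb R_+$ and $\operatorname{sp}(f)\ne\mathbb R$, then $f=0$.*
4. *If $\mu$ is purely atomic and $\inf_{\omega\in\mathbb R}|\hat\mu(i\omega)|>0$, then $\mu$ has a convolution inverse among the finite measures.*

For (1) and (2) see [12, Chapter VI]. In (3), the Carleman transform of $f$ vanishes in one half-plane and continues analytically across the gap in the spectrum (loc. cit.), so it vanishes in both. Assertion (4) is Wiener's lemma for almost periodic functions [4].

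**Theorem 2.2** (Nyman [15]; see [6, Section 4.7]). *Let $I$ be a closed ideal of the convolution algebra $L^1(\mathbb R_+)$. Suppose that the transforms $\hat g$, $g\in I$, have no common zero in $\operatorname{Re}\lambda\le0$, and that there is no interval $(0,\varepsilon)$ on which all $g\in I$ vanish. Then $I=L^1(\mathbb R_+)$.*

Let $\mathcal R$ be the integral domain of finitely supported measures on $\mathbb R_+$. We identify a scalar $a$ with $a\delta_0$. For $\mu\in\mathcal R$, the function $\hat\mu$ is entire, and we put $\hat\mu(-\infty):=\mu(\{0\})$. If $Q$ is a matrix over $\mathcal R$ with $n$ columns and $Q\cdot f=0$ on $\mathbb R_+$, then multiplication by adjugates gives

$$
d\cdot f_k=0\ \text{ on }\mathbb R_+\quad\text{for every $k$ and every $n\times n$ minor $d$ of $Q$.}\tag{2.1}
$$

**Corollary 2.1.** *Suppose that $\hat Q(\lambda)$ is injective for $\operatorname{Re}\lambda\le0$ and for $\lambda=-\infty$. Then $Q\cdot f=0$ has no nonzero bounded continuous solution on $\mathbb R_+$.*

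*Proof.* The set $I=\{g\in L^1(\mathbb R_+):g\cdot f_k=0\text{ on }\mathbb R_+\}$ is a closed ideal. By (2.1), it contains $d*(e^{-s}\mathbf 1_{\mathbb R_+})$ for each $n\times n$ minor $d$. The transforms $\hat d(\lambda)/(1-\lambda)$ have no common zero in $\operatorname{Re}\lambda\le0$, and one of the minors has an atom at $0$. Hence $I=L^1(\mathbb R_+)$ and $f_k=0$. ∎

We fix a Schwartz function $\chi$ such that $\hat\chi(i\omega)$ equals $1$ for $|\omega|\le\frac12$ and is supported in $|\omega|<1$. We put $\chi_\rho(s)=\rho\chi(\rho s)$.

## 3. The adjoint of the network system

### 3.1. Controllability as a uniqueness property

**Main Assumptions 3.1.** The following hold throughout.

- **(A1)** The $c_j$ are measurable, and $0<c_-\le c_j(x)\le c_+<\infty$ for all $j$ and $x$.
- **(A2)** $1\le\#\operatorname{out}(v)<\infty$ for every vertex $v$.
- **(A3)** $w_j>0$ for every $j$, and $\sum_{j\in\operatorname{out}(v)}w_j=1$ for every $v$.

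Fix $1\le p<\infty$ and let $X=L^p([0,1],\ell^1)$. Put $\tau_j(x)=\int_x^1ds/c_j(s)$. Then $\tau_j=\tau_j(0)$ lies between $\tau_-:=1/c_+$ and $\tau_+:=1/c_-$. By the method of characteristics, $\mathsf{(tn)}$ means that $c_j(x)z_j(t,x)=y_j(t-\tau_j(x))$, where the inflows $y_j$ vanish for $t<0$ and satisfy

$$
y_j(t)=w_j\sum_{k\to j}y_k(t-\tau_k)+(Ku(t))_j .\tag{3.1}
$$

The first term on the right defines a nilpotent contraction of $\ell^1(\mathsf E;L^p(0,T))$. Thus each $u\in L^p([0,T],\mathbb C^N)$ gives a unique solution in that space, and $\|z(T)\|_X\le\sum_j\|z_j(T)\|_{L^p}<\infty$.

**Definition 3.1.** The matrix $K$ *controls* the network if the states $z(T)$, for all $T>0$ and all $u$, form a dense subset of $X$. We denote by $N_{\min}$ the least $N$ for which some $K:\mathbb C^N\to\ell^1$ controls the network, with $N_{\min}=\infty$ if there is none.

This is the $X$-approximate controllability of [8]. The adjoint system is

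$$
\phi_j(t+\tau_j)=\phi[j^+](t),\qquad t\ge0,\ j\in\mathsf E.\tag{3.2}
$$

Let $\mathcal L$ be the set of its solutions for which every $\phi_j$ is $1$-Lipschitz and bounded by $1$ on $\mathbb R_+$. This set is invariant under $\phi\mapsto\phi(\cdot+t)$ for $t\ge0$. By the Arzelà–Ascoli theorem, it is compact and metrizable for locally uniform convergence of each coordinate.

**Proposition 3.1.** *The matrix $K$ controls the network if and only if $\phi=0$ is the only element of $\mathcal L$ with $K^\top\phi\equiv0$.*

*Proof.* A functional $\Lambda\in X'$ is determined by its restrictions $g_j\in L^{p'}(0,1)$ to the coordinates, and $\sup_j\|g_j\|_{p'}<\infty$. Conversely, every uniformly bounded family $(g_j)$ defines a functional. Set $\phi_j(\tau_j(x))=g_j(x)$ and continue $\phi$ by (3.2). Induction in steps of length $\tau_-$ gives $\sup_j\|\phi_j\|_{L^{p'}(0,T)}<\infty$ for each $T$. By (3.1) and (3.2),

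$$
\sum_j\int_0^\infty\!\phi_j(s)y_j(T-s)\,ds=\sum_k\int_{\tau_k}^\infty\!\phi_k(s)y_k(T-s)\,ds+\int_0^T\!u(T-s)^\top K^\top\phi(s)\,ds,
$$

with absolutely convergent sums. The difference of the two sums is $\Lambda z(T)$. Hence $\Lambda$ annihilates all reachable states exactly when $K^\top\phi=0$ almost everywhere. This proves necessity.

For sufficiency, suppose that such a $\Lambda\neq0$ exists. Choose $\zeta\in C_c^\infty(0,1)$ with $\zeta\cdot\phi\ne0$. Both $\zeta\cdot\phi$ and its derivative solve (3.2) and are bounded on $[0,\tau_+]$, uniformly in $j$. Since (3.2) expresses later values as averages of earlier ones, these bounds hold on $\mathbb R_+$. A nonzero multiple of $\zeta\cdot\phi$ therefore lies in $\mathcal L$ and is annihilated by $K^\top$. ∎

A *mode* of frequency $\omega\in\mathbb R$ is a vector $h\in\ell^\infty$ with $e^{i\omega\tau_j}h_j=h[j^+]$ for all $j$. It is *full* if none of its coordinates vanishes. Since $e^{i\omega t}h$ solves (3.2),

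$$
\text{if $K$ controls the network, then $K^\top h\ne0$ for every nonzero mode $h$.}\tag{3.3}
$$

### 3.2. Reduction to a finite core

In this subsection $\beta,\kappa,\theta$ are finite. In particular, all but finitely many vertices are simple.

Let $\mathsf P$ be the set of edges $j_0$ that end an infinite walk $\cdots\to j_1\to j_0$, repetitions allowed, in which every tail $j_n^-$ is simple. A repetition in such a walk produces a trap. Hence, if $\theta=0$, the set $\mathsf P$ is nonempty exactly when $\mathsf G$ has a backward ray.

Given such a walk, put $s_0=0$ and $s_n=\tau_{j_1}+\dots+\tau_{j_n}$. By (3.2), each $\phi\in\mathcal L$ determines a bounded $1$-Lipschitz function $f$ *on the whole line* through

$$
\phi_{j_n}(t)=f(t-s_n),\qquad t\ge0,\ n\ge0.\tag{3.4}
$$

**Definition 3.2.** A *core* is a nonempty finite set $F\subset\mathsf E$ together with forward rays $\gamma_1,\dots,\gamma_\kappa$, one from each outlet, disjoint from each other and from $F$, such that:

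- $F$ contains all traps and all edges whose tail is not simple;
- every successor of an edge of $F$ lies in $\bar F:=F\cup\{o_1,\dots,o_\kappa\}$, where $o_\nu$ is the first edge of $\gamma_\nu$.

The set $F_\infty:=F\cup\gamma_1\cup\dots\cup\gamma_\kappa$ is then closed under taking successors.

**Lemma 3.1.** *Every finite set of edges lies in some core $F$. Every edge outside $F_\infty$ belongs to $\mathsf P$. The walk starting from such an edge is uniquely determined until it arrives, after finitely many steps, at a vertex $v$ with $\operatorname{out}(v)\subset F_\infty$.*

*Proof.* Enlarge the given set to a nonempty finite set $F_0$ containing the traps, the edges with non-simple tail, and an edge of a ray from each outlet. An edge outside $F_0$ is the only edge leaving its tail. So each successor of $F_0$ outside $F_0$ starts a unique maximal walk in $\mathsf E\setminus F_0$. These finitely many walks have no repetitions, because the traps lie in $F_0$. Two of them that meet coincide from then on.

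Consequently, the set of edges reachable from $F_0$ is the union of a finite set $F_1\supset F_0$ and $\kappa$ disjoint rays. Take for $\gamma_\nu$ terminal segments of these rays that avoid $F_1$ and its successors, and let $F$ consist of the remaining reachable edges. This is a core.

An edge outside $F_\infty$ has a simple tail, hence a predecessor, which is again outside $F_\infty$. So it lies in $\mathsf P$. A forward walk outside $F_\infty$ has no choices and no repetitions. It is finite because every forward ray meets some $\gamma_\nu$. ∎

For a core, let $A$ be the $F\times\bar F$ matrix over $\mathcal R$ given by

$$
(\hat A(\lambda)h)_j=e^{\lambda\tau_j}h_j-h[j^+],\qquad j\in F.
$$

Let $A^0$ be obtained by adding the row $h\mapsto h[v]$ for each vertex $v$ that is both the head of an edge of $\mathsf P$ and the tail of an edge of $\bar F$. Every $\phi\in\mathcal L$ satisfies $A\cdot\phi_{\bar F}=0$. If $\phi$ vanishes on $\mathsf P$, it also satisfies $A^0\cdot\phi_{\bar F}=0$.

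**Lemma 3.2.** *The following hold for every core.*

1. *If $\operatorname{Re}\lambda>0$, or if $\operatorname{Re}\lambda=0$ and $\theta=0$, then the $F\times F$ block of $\hat A(\lambda)$ is invertible. In particular, $\dim\ker\hat A(\lambda)=\kappa$.*
2. *$\dim\ker\hat A(i\omega)\le\kappa+\theta$ for all real $\omega$.*
3. *There is a set $D\subset F$ of $\beta$ edges, independent of the core, such that for every $\lambda\in\mathbb C\cup\{-\infty\}$ the only element of $\ker\hat A^0(\lambda)$ vanishing on $D$ is zero.*

*Proof.* Let $\operatorname{Re}\lambda\ge0$, and let $h\ne0$ in $\ker\hat A(\lambda)$ vanish at all $o_\nu$. At an edge $j$ where $|h_j|$ is maximal, the inequality $|e^{\lambda\tau_j}h_j|\le|h|[j^+]$ forces $\operatorname{Re}\lambda=0$ and forces $|h|$ to be maximal at all successors of $j$. The set of maximizers therefore contains a trap. So a kernel element is determined by its values at the $o_\nu$ and, when $\operatorname{Re}\lambda=0$, at one edge of each trap. This proves (1) and (2).

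For (3), call a directed cycle *pure* if each of its vertices has exactly one incoming edge in $\mathsf G$. Distinct pure cycles have no common vertex. We can therefore select a *main* outgoing edge at each vertex other than a source, in such a way that every pure cycle with a non-simple vertex contains an edge that is not main. Let $D$ be the set of edges that are not main. Then $\#D=\beta$ and $D\subset F$.

Suppose that $h\in\ker\hat A^0(\lambda)$ vanishes on $D$ and has nonempty support $S$. If $j\in S$, then $v=j^-$ is not a source and $h[v]=w_jh_j\ne0$. Let $k$ be any edge entering $v$. The added rows show that $k\notin\mathsf P$, so $k\in F_\infty$. Edges of the rays $\gamma_\nu$ have no successor in $\bar F$, so $k\in F$ and $e^{\lambda\tau_k}h_k=h[v]\ne0$. This is impossible for $\lambda=-\infty$, and gives $k\in S$ otherwise.

The edges of $S$ have $\#S$ distinct tails. Each of these tails has at least one incoming edge, and all such edges lie in $S$. Hence each has exactly one. Walking backwards in $S$, we find a pure cycle of main edges. Its vertices must be simple, so its edges lie in $\mathsf P$. This contradicts the preceding paragraph. ∎

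We shall use the Markov chain on $\mathsf E$ that moves from an edge to its successor $k$ with probability $w_k$. Let $\Gamma$ be the countable subgroup of $\mathbb R$ generated by the $\tau_j$.

**Lemma 3.3.** *Assume $\theta=0$ and fix a core. There are positive measures $\pi_{j\nu}$ carried by $\Gamma$, with $\sum_{\nu=1}^\kappa\|\pi_{j\nu}\|=1$, whose rows $\pi_j$ satisfy*

$$
\delta_{\tau_j}*\pi_j=\pi[j^+],\qquad j\in\mathsf E.\tag{3.5}
$$

*The matrix $\Pi(\omega):=(\hat\pi_{j\nu}(i\omega))$ has real analytic entries. For $\xi\in\mathbb C^\kappa$, the vector $\Pi(\omega)\xi$ is the unique mode of frequency $\omega$ with values $\xi_\nu$ at the edges $o_\nu$.*

*Proof.* By Lemma 3.1, and because $F$ contains no trap, the chain started at $j$ almost surely ends up following one of the $\gamma_\nu$. Take an edge far along this ray. From the travel time along $\gamma_\nu$ up to that edge, subtract the total travel time of the edges that the chain visits before it. The difference does not depend on the chosen edge. Let $\pi_{j\nu}$ be its distribution on the event that the final ray is $\gamma_\nu$.

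Conditioning on the first step gives (3.5), and $\pi_{o_\nu\nu}=\delta_0$. Thus $\Pi(\omega)\xi$ is a mode with the required values. By Lemma 3.2(1) and Cramer's rule, these values determine a mode on $F$, analytically in $\omega$. The mode equations then determine it, again analytically, along the rays and along the walks of Lemma 3.1. ∎

## 4. The minimal number of controls

### 4.1. Lower bounds

**Proposition 4.1.** *If $K:\mathbb C^N\to\ell^1$ controls the network, then $N\ge\max\{\beta,\kappa+\theta\}$.*

*Proof.* The finitely supported vectors $h$ with $h[v]=0$ at every vertex other than a source form a space of dimension $\beta$. If $N<\beta$, it contains some $h\neq0$ with $K^\top h=0$. Then (3.1) gives $\sum_jh_jy_j\equiv0$. Hence the nonzero functional $z\mapsto\sum_jh_j\int_{\{\tau_j(x)<\tau_-\}}z_j\,dx$ annihilates all reachable states. This shows that $\beta\le N$.

For each trap or outlet, let $h_j$ be the probability that the chain started at $j$ ends in it. This is a mode of frequency $0$. The corresponding events are disjoint. Since $\beta<\infty$, each has probability one from a suitable edge, namely an edge of the trap or an edge far along a ray of the outlet. These modes are therefore linearly independent, and (3.3) gives $\kappa+\theta\le N$. ∎

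On a critical graph with $N=\kappa$, condition (3.3) must hold at every frequency, yet it cannot hold uniformly.

**Proposition 4.2.** *Let $\mathsf G$ be critical, and suppose that $K:\mathbb C^\kappa\to\ell^1$ controls the network. Then*

$$
\det K^\top\Pi(\omega)\ne0\quad\text{for all }\omega\in\mathbb R,\qquad\inf_{\omega\in\mathbb R}|\det K^\top\Pi(\omega)|=0 .
$$

*In particular, the travel times are not arithmetic.*

*Proof.* The first assertion follows from (3.3). Suppose that the infimum is positive. By Theorem 2.1(4), applied to the determinant, the square matrix of atomic measures $\mu=K^\top\pi$ has a convolution inverse. For $g\in C_c^\infty((-\infty,0),\mathbb C^\kappa)$ put

$$
\phi_j:=(\pi_j*\mu^{-1})\cdot g\quad\text{on }\mathbb R.
$$

These functions and their derivatives are uniformly bounded. By (3.5) they solve (3.2) for all real $t$, and $K^\top\phi=g$ vanishes on $\mathbb R_+$. Proposition 3.1 gives $\phi=0$ on $\mathbb R_+$.

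Take $j_0\in\mathsf P$ with its walk $(j_n)$. Since $\phi_{j_0}(t)=\phi_{j_n}(t+s_n)$ and $s_n\to\infty$, we get $\phi_{j_0}=0$ on all of $\mathbb R$. Every test function is a translate of an admissible $g$, so $\pi_{j_0}*\mu^{-1}=0$. Thus $\pi_{j_0}=0$, contrary to Lemma 3.3.

For arithmetic travel times the determinant is continuous and periodic, so the two assertions are incompatible. ∎

### 4.2. Construction of input matrices

Let $\max\{\beta,\kappa+\theta\}\le N<\infty$. We consider two cases, each with a nonempty complete metric space $\mathcal K\subset(\ell^1)^N$ of input matrices.

- **Case I.** $N>\kappa$. We take $\mathcal K=(\ell^1)^N$.
- **Case II.** $N=\kappa$, the graph is critical, and the travel times are not arithmetic. We take for $\mathcal K$ the closure of the union of the subspaces $\mathcal K_h:=\{K:K^\top h=0\}$ over all full modes $h$. The constant vector $1$ is one such mode.

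By (3.3), no matrix in any $\mathcal K_h$ controls the network. We shall see that a typical limit of such matrices does.

For $K$ supported in $\bar F$, we write

$$
M=\begin{pmatrix}A\\K^\top\end{pmatrix},\qquad M^0=\begin{pmatrix}A^0\\K^\top\end{pmatrix}.
$$

**Lemma 4.1.** *Let $U\subset\mathcal K$ be nonempty and relatively open, let $j_0\in\mathsf E$, and let $R>0$. There are a core $F\ni j_0$ and a matrix $K\in U$ supported in $\bar F$ such that:*

1. *$\hat M^0(\lambda)$ is injective for all $\lambda\in\mathbb C\cup\{-\infty\}$;*
2. *$\hat M(i\omega)$ is injective for all real $\omega$ in Case I, and for $|\omega|\le R$ in Case II;*
3. *in Case II, $\ker\hat M(i\omega_0)=\mathbb C\,h_{\bar F}$ for a full mode $h$ of some frequency $\omega_0$.*

*Proof.* By Lemma 3.2, all the kernels of $\hat A^0(\lambda)$ and $\hat A(i\omega)$ have dimension at most $N$.

In Case I, choose a core containing $j_0$ and the support of a finitely supported element of $U$. We have $\dim\ker\hat A^0(1)\le\kappa<N$. By Lemma 7.1 with $H=\{0\}$, almost every matrix supported in $\bar F$ satisfies (1) and (2). Some of these matrices lie in $U$.

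In Case II, we first move the annihilated mode to a high frequency. Take $K'\in U$ annihilating a full mode $h'=\Pi(\omega')\xi$, where $\Pi$ comes from an auxiliary core. Dirichlet's approximation theorem gives $\omega_n\to+\infty$ with $e^{i\omega_n\tau_j}\to e^{i\omega'\tau_j}$ for every $j$. Each analytic function $\omega\mapsto(\Pi(\omega)\xi)_j$ is nonzero at $\omega'$ and so has countably many zeros. Moving $\omega_n$ by less than $1/n$, we may assume that the modes $h^n=\Pi(\omega_n)\xi$ are full.

The $h^n$ are uniformly bounded. They converge coordinatewise to $h'$, because the $\pi_{j\nu}$ are carried by $\Gamma$. Hence $K'^\top h^n\to0$. Since $h^n_{o_1}=\xi_1\neq0$, a small change in one row of $K'$ puts it in $\mathcal K_{h^n}$. Thus $U$ meets $\mathcal K_h$ for a full mode $h$ of frequency $\omega_0>R$. Truncating and correcting one row again, we find a finitely supported matrix in $U\cap\mathcal K_h$.

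The travel times are not arithmetic, so for each $\omega\in[-R,R]$ some edge $j$ satisfies $e^{i\omega\tau_j}\ne e^{i\omega_0\tau_j}$. By compactness, finitely many edges suffice for all such $\omega$. Choose a core containing these edges, the edge $j_0$, an edge $k\in\mathsf P$, and the support of the matrix just found. Since $h$ is full, and in particular $h[k^+]\neq0$,

$$
h_{\bar F}\notin\ker\hat A(i\omega)\quad(|\omega|\le R),\qquad h_{\bar F}\notin\ker\hat A^0(\lambda)\quad(\lambda\in\mathbb C\cup\{-\infty\}).
$$

It follows that $\ker\hat A^0(i\omega_0)$ is a proper subspace of $\ker\hat A(i\omega_0)$, and so has dimension less than $N$.

Apply Lemma 7.1 with $H=\mathbb C\,h_{\bar F}$ to these two families of kernels, and to a complement of $H$ in $\ker\hat A(i\omega_0)$. Almost every element of $\mathcal K_h$ supported in $\bar F$ satisfies (1)–(3). Again, some of them lie in $U$. ∎

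**Theorem 4.1.** *In Cases I and II, the matrices that control the network form a residual, hence nonempty, subset of $\mathcal K$.*

*Proof.* For $j_0\in\mathsf E$ and an integer $m\ge1$, let $\mathcal L(j_0,m)$ consist of the $\phi\in\mathcal L$ with $|\phi_{j_0}(0)|\ge1/m$. When $j_0\notin\mathsf P$, we require in addition that $\phi$ vanish on $\mathsf P$. Put

$$
\mathcal N(j_0,m):=\{K\in\mathcal K:\ K^\top\phi\equiv0\text{ for some }\phi\in\mathcal L(j_0,m)\}.
$$

The sets $\mathcal L(j_0,m)$ are compact, and $(K,\phi)\mapsto K^\top\phi(t)$ is continuous. So the sets $\mathcal N(j_0,m)$ are closed. By Proposition 3.1 and translation invariance, they cover all matrices in $\mathcal K$ that fail to control the network.

By Baire's theorem, it remains to exclude that some $\mathcal N(j_0,m)$ contains a nonempty relatively open set $U$. Suppose that it does. Fix $R>m\int|s\chi(s)|\,ds$, and take $F$ and $K\in U$ from Lemma 4.1.

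*Step 1: $j_0\notin\mathsf P$.* Some $\phi\in\mathcal L(j_0,m)$ satisfies $M^0\cdot\phi_{\bar F}=0$. Lemma 4.1(1) and Corollary 2.1 give $\phi_{j_0}=0$, a contradiction.

From now on $j_0\in\mathsf P$. We fix its walk $(j_n)$ and use the extension (3.4).

*Step 2: Case I.* The matrix $M$ has more rows than columns. So there is a nonzero row $(a,b)$ over $\mathcal R$ with $a*A+bK^\top=0$. The rows of $A$ are independent by Lemma 3.2(1), hence $b_l\ne0$ for some $l$. For every $\phi\in\mathcal L$ we obtain

$$
b\cdot(K^\top\phi)=0\quad\text{on }\mathbb R_+.\tag{4.1}
$$

Let $K_n$ be obtained by adding $1/n$ to the entry $(j_n,l)$ of $K$. For large $n$ we have $K_n\in U$, so $K_n^\top\phi^n\equiv0$ for some $\phi^n\in\mathcal L(j_0,m)$. By (4.1), $b_l\cdot\phi^n_{j_n}=0$ on $\mathbb R_+$. For the extension $f^n$ this reads $b_l\cdot f^n=0$ on $[-s_n,\infty)$.

A subsequence converges to some $\phi\in\mathcal L(j_0,m)$ with $K^\top\phi\equiv0$, whose extension satisfies $b_l\cdot f=0$ on $\mathbb R$. Since $\hat b_l$ is entire and not identically zero, Theorem 2.1(2) gives $\operatorname{sp}(f)\ne\mathbb R$.

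Let $d$ be a maximal minor of $M$. By (2.1), $d\cdot f=0$ on $\mathbb R_+$. By Theorem 2.1(1) and (3), $d\cdot f=0$ on $\mathbb R$. By Lemma 4.1(2), the functions $\hat d(i\omega)$ have no common real zero. Thus $\operatorname{sp}(f)$ is empty, which contradicts $|f(0)|\ge1/m$.

*Step 3: Case II.* Now $M$ is square. Put $d=\det M$, and take $h$ and $\omega_0$ from Lemma 4.1(3). The adjugate of $\hat M(i\omega_0)$ equals $h_{\bar F}\,\eta^\top$, where $\eta\neq0$ and $\eta^\top\hat M(i\omega_0)=0$. The rows of $\hat A(i\omega_0)$ are independent, so $\eta_l\ne0$ for some row $l$ of the block $K^\top$. Let $C,C'\in\mathcal R$ be the cofactors of the entries $(l,j_0)$ and $(l,o_1)$ of $M$. Then

$$
\hat C(i\omega_0)=\eta_lh_{j_0}\ne0,\qquad\hat C'(i\omega_0)=\eta_lh_{o_1}\ne0.\tag{4.2}
$$

Write $\gamma_1=(k_0,k_1,\dots)$, $t_0=0$ and $t_n=\tau_{k_0}+\dots+\tau_{k_{n-1}}$. Solutions of (3.2) satisfy $\phi_{k_n}(t)=\phi_{o_1}(t+t_n)$. Lemma 7.2 provides measures

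$$
\alpha=\sum_{n\ge0}\alpha_n\delta_{-s_n},\qquad\alpha'=\sum_{n\ge0}\alpha'_n\delta_{t_n}
$$

of arbitrarily small norm such that the transform of

$$
\Delta:=d+\alpha*C+\alpha'*C'
$$

vanishes at $i\omega$ for all $\omega$ near $\omega_0$. By Lemma 4.1(2), we may take them so small that $\hat\Delta(i\omega)\neq0$ for $|\omega|\le R$.

Let $K'$ be obtained from $K$ by adding $\alpha_n$ to the entry $(j_n,l)$ and $\alpha_n'$ to the entry $(k_n,l)$, for all $n$. By (4.2),

$$
\eta_l\,(K'^\top h)_l=\eta_l\big(\hat\alpha(i\omega_0)h_{j_0}+\hat\alpha'(i\omega_0)h_{o_1}\big)=\hat\Delta(i\omega_0)=0 .
$$

So $K'\in\mathcal K_h\subset\mathcal K$, and $K'\in U$ if the perturbation is small enough. Take $\phi\in\mathcal L(j_0,m)$ with $K'^\top\phi\equiv0$, and let $f$ be its extension.

On $\mathbb R_+$, all components of $M\cdot\phi_{\bar F}$ vanish except the $l$-th, which equals $-\alpha\cdot f-\alpha'\cdot\phi_{o_1}$. Multiplying by the adjugate of $M$ gives

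$$
d\cdot f=-C\cdot(\alpha\cdot f+\alpha'\cdot\phi_{o_1})\quad\text{on }\mathbb R_+ .
$$

Next replace row $l$ of $M$ by the coordinate row of $o_1$. The new matrix has determinant $C'$, and the same computation gives $C'\cdot f=C\cdot\phi_{o_1}$ on $\mathbb R_+$. Since $\alpha'$ is carried by $\mathbb R_+$, the two identities combine to

$$
\Delta\cdot f=0\quad\text{on }\mathbb R_+ .
$$

The spectrum of $\Delta\cdot f$ omits a neighbourhood of $\omega_0$. By Theorem 2.1(3), $\Delta\cdot f=0$ on $\mathbb R$. By Theorem 2.1(2), $\operatorname{sp}(f)$ is disjoint from $[-R,R]$, and hence $\chi_R\cdot f=0$. Since $f$ is $1$-Lipschitz,

$$
\frac1m\le|f(0)|=\Big|\int\chi_R(s)\big(f(0)-f(s)\big)\,ds\Big|\le\frac1R\int|s\chi(s)|\,ds<\frac1m .
$$

This contradiction completes the proof. ∎

We can now prove the main result.

**Theorem 4.2.** *Assume (A1)–(A3) and $1\le p<\infty$. For the system $\mathsf{(tn)}$,*

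$$
N_{\min}=\begin{cases}\kappa+1,&\text{if $\mathsf G$ is critical and the travel times are arithmetic},\\[2pt] \max\{\beta,\kappa+\theta\},&\text{otherwise.}\end{cases}
$$

*In particular, finitely many controls suffice if and only if $\beta$, $\kappa$ and $\theta$ are finite.*

*Proof.* Put $N=\max\{\beta,\kappa+\theta\}$. Proposition 4.1 gives $N_{\min}\ge N$, so we may assume $N<\infty$. If $N>\kappa$, Case I of Theorem 4.1 gives equality. Suppose that $N=\kappa$, so that $\theta=0$ and $\beta\le\kappa$.

If there is no backward ray, then $\mathsf P=\emptyset$ and $A^0=A$. Let the columns of $K$ be the $\beta$ coordinate vectors of the set $D$ in Lemma 3.2(3). For every core, $\hat M(\lambda)$ is injective on $\mathbb C\cup\{-\infty\}$. Since the cores exhaust $\mathsf E$, Corollary 2.1 and Proposition 3.1 show that $K$ controls the network. Hence $N_{\min}\le\beta\le N$.

If there is a backward ray, then $\mathsf G$ is critical. For non-arithmetic travel times, Case II gives $N_{\min}=\kappa$. For arithmetic ones, Proposition 4.2 excludes $\kappa$ controls, and Case I shows that $\kappa+1$ suffice. ∎

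**Remark 4.1.** If $\mathsf G$ has a backward ray, every controlling matrix has infinite support. Indeed, material injected on a core stays in $F_\infty$, which contains no backward ray.

## 5. Confluent networks and related conditions

Call a network *confluent* if it is connected as an undirected graph and each vertex has exactly one outgoing edge, as in a river basin. Any two forward walks then merge, so $\kappa+\theta=1$. The branching number is the number of sources. Theorem 4.2 gives the following.

**Corollary 5.1.** *A confluent network with at least two sources needs as many controls as it has sources. A confluent network with at most one source needs one control, unless it has no cycle, contains a backward ray and has arithmetic travel times. In that case it needs two.*

**Example 5.1.** Consider the two-sided line, or the tree in which each vertex has two incoming edges and one outgoing edge. With all $\tau_j=1$, each needs exactly two controls. If one travel time is changed to $\sqrt2$, a single control suffices, although the tree has uncountably many upstream ends.

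Let $\mathbb B$ be the weighted adjacency operator on $\ell^1$, with $\mathbb B_{jk}=w_j$ if $k\to j$ and $\mathbb B_{jk}=0$ otherwise.

**Corollary 5.2.** *The least number of vectors whose $\mathbb B$-orbits span a dense subspace of $\ell^1$ is $\kappa+1$ if $\mathsf G$ is critical, and $\max\{\beta,\kappa+\theta\}$ otherwise.*

*Proof.* Take $c_j\equiv1$. Then (3.2) reads $\phi(t+1)=\mathbb B^\top\phi(t)$. If $K^\top\phi\equiv0$, each $\phi(t)$ annihilates all $\mathbb B^nK$. Conversely, suppose that $h\in\ell^\infty$ annihilates all $\mathbb B^nK$, and let $\zeta\in C_c^\infty(0,1)$. Then $\phi(n+s)=\zeta(s)(\mathbb B^\top)^nh$, $0\le s<1$, is a bounded Lipschitz solution with $K^\top\phi\equiv0$. Now apply Proposition 3.1 and Theorem 4.2. ∎

**Remark 5.1.** For unequal travel times, the Kalman-type condition stated in [8, Corollary 4.1] is not necessary for controllability. Take the line with constant velocities, one travel time $\sqrt2$ and all others $1$. The operator $\mathbb A_\lambda$ of [8] is then a weighted bilateral shift whose nonzero weights equal $e^{-\lambda}$ with finitely many exceptions. It is similar to a multiple of the unweighted shift, so it has no cyclic vector in $\ell^1$, for any $\lambda$. Nevertheless, one control suffices by Example 5.1.

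**Remark 5.2.** The proof of $N\ge\beta$ uses only that the flux collected at a vertex is split in the proportions $w_j$. It therefore remains valid when the vertex delays of [8] are added to that flux.

The bound $N\ge\kappa+\theta$ can fail under delays. Take two disjoint loops with unit velocity and $K=(1,1)^\top$. Add $\varepsilon\int_0^1z_2(t-r,x)\,dx$ to the flux of the second loop, with $\varepsilon\ne0$, $r\ge1$ and zero history. Then

$$
y_1(t)=y_2(t)-\varepsilon\int_0^{t-r}y_2(s)\,ds,
$$

and every $y_2\in L^p_{\rm loc}(\mathbb R_+)$ is produced by some control. For $T>r+1$ and $t\in[T-1,T]$, the integral can be made any smooth function of $t$, using only values of $y_2$ before $T-1$. So one control suffices, although $\theta=2$.

## 6. Conclusion

We have computed the least number of controls for every conservative, undelayed Kirchhoff network satisfying (A1)–(A3), with complex summable input matrices. This number does not depend on $p$ or on the weights. It depends on the velocities only on critical graphs, and there only through whether the travel times lie in a lattice. We have not determined the corresponding number for real input matrices, for general absorption, or in the presence of vertex delays.

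## 7. Appendix

The first lemma is a dimension count.

**Lemma 7.1.** *Let $H\subset\mathbb C^n$ be a subspace, and let $\mathcal H$ be the space of linear maps $\mathbb C^n\to\mathbb C^N$ that vanish on $H$. Consider a family of subspaces of $\mathbb C^n$, each of dimension at most $N$ and meeting $H$ only in $0$. Suppose that it is of one of the following types, where $Q$ is an entire matrix function:*

1. *a single subspace;*
2. *the spaces $\ker Q(i\omega)$, with $\omega$ in a real interval;*
3. *the spaces $\ker Q(\lambda)$, $\lambda\in\mathbb C$, at least one of which has dimension less than $N$.*

*Then almost every $T\in\mathcal H$ is injective on every member of the family.*

*Proof.* Outside a discrete set of $\lambda$, the kernel of $Q(\lambda)$ has its minimal dimension $r$ and admits local analytic bases. We treat the exceptional values, and the endpoints of the interval, as single subspaces.

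Up to scalar multiples, the nonzero vectors of the family are then covered by countably many smooth maps $q:O\to\mathbb C^n\setminus H$, with $O$ open in some $\mathbb R^m$. We have $m\le2N-2$ for a single subspace, $m=2r-1$ in (2), and $m=2r$ in (3). In every case $m<2N$.

For fixed $x\in O$, the map $T\mapsto Tq(x)$ sends $\mathcal H$ onto $\mathbb C^N$. Hence $\{(x,T):Tq(x)=0\}$ is a manifold of dimension $m+\dim_{\mathbb R}\mathcal H-2N<\dim_{\mathbb R}\mathcal H$. Its projection to $\mathcal H$ has measure zero. ∎

The second lemma is an elementary variant of Beurling's balayage [2].

**Lemma 7.2.** *Let $d,C,C'\in\mathcal R$ and $\omega_0\in\mathbb R$ satisfy $\hat d(i\omega_0)=0$ and $\hat C(i\omega_0)\hat C'(i\omega_0)\ne0$. Let $(s_n)$ and $(t_n)$ increase strictly from $s_0=t_0=0$ to infinity, with bounded gaps. For each $\varepsilon>0$ there are measures $\alpha$ on $\{-s_n\}$ and $\alpha'$ on $\{t_n\}$, with $\|\alpha\|+\|\alpha'\|<\varepsilon$, such that*

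$$
(\hat d+\hat\alpha\hat C+\hat\alpha'\hat C')(i\omega)=0\quad\text{for all real $\omega$ near $\omega_0$.}
$$

*Proof.* Multiplying all measures by $e^{i\omega_0s}$ and rescaling $C,C'$, we may assume that $\omega_0=0$ and $\hat C(0)=\hat C'(0)=1$. If a measure $\sigma$ has total mass zero and is carried by an interval of length $L$, then

$$
\|\chi_\rho*\sigma\|_1\le\rho L\|\chi'\|_1\|\sigma\|.\tag{7.1}
$$

Put $\sigma_x=\delta_{t_n}*C'$ for $t_n\le x<t_{n+1}$, and $\sigma_x=\delta_{-s_n}*C$ for $-s_{n+1}\le x<-s_n$. For $g\in L^1(\mathbb R)$ define

$$
\mathcal Sg:=\int g(x)\sigma_x\,dx,\qquad\mathcal Tg:=\chi_\rho*(g-\mathcal Sg).
$$

Then $\mathcal Sg=\alpha*C+\alpha'*C'$, where $\alpha,\alpha'$ have the required supports and $\|\alpha\|+\|\alpha'\|\le\|g\|_1$.

The measures $\delta_x-\sigma_x$ have mass zero, and their norms and the diameters of their supports are bounded uniformly in $x$. By (7.1), the operator $\mathcal T$ on $L^1(\mathbb R)$ has norm $O(\rho)$ as $\rho\to0$. Likewise $\|\chi_\rho*d\|_1=O(\rho)$. For small $\rho$, the equation

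$$
g-\mathcal Tg=-\chi_\rho*d
$$

therefore has a solution with $\|g\|_1=O(\rho)$. Taking transforms at $i\omega$ with $|\omega|\le\rho/2$, where $\hat\chi_\rho=1$, we obtain $\widehat{\mathcal Sg}(i\omega)=-\hat d(i\omega)$. ∎
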